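# A short proof of sparse recovery from corrupted observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Su (2016) stated that weighted $\ell_1$ minimization recovers a sparse vector exactly from subgaussian measurements, even when the fraction of corrupted measurements approaches 1. The original argument builds a dual certificate by a four-step golfing scheme with eleven supporting lemmas. We give a self-contained proof of about one page, which bounds the exponential moment of a single random variable. It keeps the original weights, needs weaker hypotheses, gives a smaller failure probability, and covers all sparse signals at once. The same lemma also gives Su's other theorem, on stable recovery under a constant fraction of corruption.

## 1. Introduction

Let $x^*\in\mathbb R^n$ be sparse and let $A$ be an $m\times n$ sensing matrix. We observe $b=Ax^*+f^*$, where the nonzero entries of the corruption $f^*$ have unknown positions and arbitrary sizes. The usual decoder is

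$$\min_{x,f}\ \|x\|_1+\lambda\|f\|_1\quad\text{s.t.}\quad Ax+f=b. \tag{1.1}$$

This paper concerns the guarantees for (1.1) in [1], where $A$ has independent isotropic subgaussian rows.

### 1.1 Motivating applications

Failed sensors and occluded parts of an image produce errors that no small noise bound describes, and such errors may affect most of the data [2]. One therefore wants guarantees in which the clean measurements are a small minority.

### 1.2 Previous works

Wright and Ma [2], Li [3], and Nguyen and Tran [4] analysed (1.1) under several random models. Foygel and Mackey [5] allow any corrupted fraction below 1 for Gaussian matrices. Su [1] treats subgaussian rows by adapting the golfing scheme of Gross [6].

Chen and Liu [7] also treat subgaussian rows, using Talagrand's majorizing measure theorem. Their sample bound multiplies the complexity of the corruption by an unspecified constant, so it does not give fractions near 1.

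Eliminating $f$ turns (1.1) into penalized least absolute deviation regression. This and related estimators are studied in [8–12]. Section 2.2 says which ideas we take from that literature.

### 1.3 Our contribution

We show that moving from $x^*$ to $x^*+h$ raises the objective by at least $(1-Z)\|h\|_1$, for one random variable $Z$. A short convexity argument bounds $\mathbb Ee^{tZ}$ by a sum of $2n$ products of scalar moment generating functions. Markov's inequality then finishes the proof of the main result, Theorem 2.2.

That proof has no dual certificate, rank or singular value estimate, net, or restriction to a cone. It quotes no theorem on random matrices or empirical processes.

*Organization of paper.* Section 2 states the two theorems, numbered as in [1]. Section 3 proves Theorem 2.2, using a scalar calculation from Appendix A, and Section 4 concludes. Appendix B proves Theorem 2.1. Appendix C compares our constants with those of [1] and is not used in either proof.

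## 2. Main results

*Notations.* The rows $a_1,\dots,a_m$ of $A$ are independent, isotropic and subgaussian with parameter $c$. The last two words mean that every *marginal* $X=\langle a_i,u\rangle$, with $\|u\|_2=1$, satisfies

$$\mathbb EX^2=1,\qquad \mathbb Ee^{\theta X}\le e^{c\theta^2}\quad(\theta\in\mathbb R). \tag{2.1}$$

Letting $\theta\to0$ shows that $c\ge1/2$. Throughout, $K\ge1$ is any number such that every marginal satisfies

$$\mathbb E|X|\ge K^{-1/2},\qquad \mathbb E\cosh(\theta X)\le e^{\theta^2}\quad(\theta^2\le1/K). \tag{2.2}$$

This is not an extra assumption, since $K=48c^2$ always works (Lemma A.1). Our integers $k,s\ge1$ are the quantities $|s_x|,|s_f|$ of [1].

### 2.1 Recovery with a constant fraction of corruption

Put $\tilde A=A/\sqrt m$ and consider

$$\min_{x,f}\ \|x\|_1+\lambda\|f\|_1\quad\text{s.t.}\quad\|\tilde Ax+f-b\|_2\le\eta. \tag{2.1.1}$$

**Theorem 2.1.** *There are $\alpha,C_1,C_2>0$, depending only on $c$, with the following property. Let $k\le n$, $\ell=\ln(en/k)$ and $\lambda=\ell^{-1/2}$, and suppose $k\ell\le\alpha m$. With probability at least $1-2e^{-C_2m}$, whenever $b=\tilde Ax^*+f^*+v$ with*

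$$\|x^*\|_0\le\alpha m/\ell,\qquad\|f^*\|_0\le\alpha m,\qquad\|v\|_2\le\eta,$$

*every solution $(\hat x,\hat f)$ of (2.1.1) satisfies $\|\hat x-x^*\|_2+\|\hat f-f^*\|_2\le C_1\eta$.*

#### Contribution and relevant previous works

The normalization $\tilde A$ and the relation $k\ell\le\alpha m$ come from the proof in [1, Appendix B], and we have made them explicit. That proof quotes Li's generalized restricted isometry criterion [3] and two random matrix theorems. Ours uses Lemma 3.1 and the volume bound for nets.

### 2.2 Recovery with gross corruption

As in [1], we rescale (1.1) to

$$\min_{x,f}\ \|x\|_1+\|f\|_1\quad\text{s.t.}\quad\theta_AAx+\theta_If=b,\qquad\text{where } b=\theta_AAx^*+\theta_If^*. \tag{2.2.1}$$

**Theorem 2.2.** *Fix $f^*\in\mathbb R^m$ supported in a set $s_f$ of size $s<m$, and fix $0<\varepsilon<1$. Put*

$$q=m-s,\qquad L=\ln(2n/\varepsilon),\qquad\theta_A=1/\sqrt s,\qquad\theta_I=c_I\sqrt L.$$

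*Suppose that*

$$c_I\ge\sqrt{8c},\qquad q\ge\max\Big\{128K,\ \frac{4Kc_I^2s}{q}\Big\}\,kL. \tag{2.2.2}$$

*Then, with probability at least $1-\varepsilon$, for every $x^*$ with $\|x^*\|_0\le k$ the pair $(x^*,f^*)$ is the unique solution of (2.2.1).*

#### Contribution and connections to existing works

*The original statement follows.* The hypotheses of [1, Theorem 2.2] include $c_I\ge\sqrt{8c}$ and $q\ge c_1kL$, where

$$c_1\ge\max\Big\{3672c,\ \frac{94}{\tilde c},\ \frac{8c_I^2s}{\tilde c\,q},\ \frac{158c_I^2s}{q}\Big\} \tag{2.2.3}$$

and $\tilde c$ is a constant depending only on $c$. With $K=48c^2$ and $\tilde c=1/(2K)$, these imply (2.2.2), because $94/\tilde c=188K$ and $8/\tilde c=16K$. The proof in [1] takes $\tilde c$ from a concentration inequality, and Appendix C shows that every such value is covered too.

The other hypotheses of [1] are not needed. The failure probability there is $\varepsilon$ plus six nonnegative terms, and the signal there is fixed in advance.

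*Earlier ideas.* Using a subgradient on the corrupted rows and absolute values on the clean rows is a known device. The closest instance we know is Gao and Lafferty [11, Theorem 3.1], for unpenalized regression, where a uniform lower bound on $\|Ah\|_1$ is a hypothesis to be verified separately. Wang [9] also assumes such a bound. Karmalkar and Price [10] prove one for Gaussian matrices by nets and a shelling argument. The scaling $q^2\gtrsim mk\ln n$ appears for the Huber loss in [12].

Lemma 3.1 is a case of symmetrization followed by contraction [13, Lemma 6.3 and Theorem 4.12]. Vershynin [14, Section 5] applies these principles to $\|Ah\|_1$. Belloni and Chernozhukov [8] combine their exponential forms with a sum over coordinates.

We claim no priority for that inequality. The simplification is that one application of it, to clean and corrupted rows together, proves the whole theorem. The case needed also has a direct proof, without an independent copy of the sample or the general contraction theorem.

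## 3. Proof of Theorem 2.2

*Notations.* The $\xi_i$ are independent uniform signs, independent of everything else. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$.

**Lemma 3.1.** *Let $H\subset\mathbb R^n$ be nonempty and compact, and let $g,y_1,\dots,y_q$ be independent integrable random vectors. Then*

$$\mathbb E\exp\max_{h\in H}\Big\{\langle g,h\rangle+\sum_i\big(\mathbb E|\langle y_i,h\rangle|-|\langle y_i,h\rangle|\big)\Big\}\le\mathbb E\exp\max_{h\in H}\Big\langle g+2\sum_i\xi_iy_i,\ h\Big\rangle .$$

**Proof.** For a continuous function $R$ on $H$, put $\Phi(R)=\max_He^{R}$. The functional $\Phi$ is convex and nondecreasing. Fix $R$ and $i$, and write $Y(h)=\langle y_i,h\rangle$.

Of the two numbers $\Phi(R+2Y)$ and $\Phi(R-2Y)$, the larger equals $\Phi(R+2|Y|)$ and the smaller is at least $\Phi(R-2|Y|)$. Using convexity, then Jensen's inequality, then this observation, we get

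$$\begin{aligned}
\mathbb E\,\Phi(R+\mathbb E|Y|-|Y|)&\le\tfrac12\Phi(R+2\mathbb E|Y|)+\tfrac12\mathbb E\,\Phi(R-2|Y|)\\
&\le\tfrac12\mathbb E\big[\Phi(R+2|Y|)+\Phi(R-2|Y|)\big]\\
&\le\tfrac12\mathbb E\big[\Phi(R+2Y)+\Phi(R-2Y)\big]=\mathbb E\,\Phi(R+2\xi_iY).
\end{aligned}$$

Apply this for $i=1,\dots,q$ in turn. Each time, condition on everything except $(y_i,\xi_i)$ and let $R$ be the sum of the other terms. ∎

**Proof of Theorem 2.2.** Put $\mu=\theta_A/\theta_I$ and $\nu=2\sqrt{Kk}/q$. Since $\mu^2=1/(c_I^2sL)$, condition (2.2.2) says exactly that

$$c\mu^2s\le\frac1{8L},\qquad4\nu^2q\le\frac1{8L},\qquad\nu\le\mu. \tag{3.1}$$

*Step 1: the increase of the objective.* The feasible pairs are $(x^*+h,\ f^*-\mu Ah)$ with $h\in\mathbb R^n$. Since $x^*$ is $k$-sparse, the triangle inequality, Cauchy–Schwarz and (2.2) give

$$\|x^*+h\|_1-\|x^*\|_1\ \ge\ \|h\|_1-2\sqrt k\,\|h\|_2\ \ge\ \|h\|_1-\nu\sum_{i\notin s_f}\mathbb E|\langle a_i,h\rangle| .$$

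Let $\sigma_i=\operatorname{sgn}f_i^*\in\{-1,0,1\}$ and $g=\mu\sum_{i\in s_f}\sigma_ia_i$. From $|f_i^*-z|-|f_i^*|\ge-\sigma_iz$ and $\mu\ge\nu$ we get

$$\|f^*-\mu Ah\|_1-\|f^*\|_1\ \ge\ -\langle g,h\rangle+\nu\sum_{i\notin s_f}|\langle a_i,h\rangle| .$$

Add the two bounds. By homogeneity, the objective increases by at least $(1-Z)\|h\|_1$, where

$$Z=\max_{\|h\|_1\le1}\Big\{\langle g,h\rangle+\nu\sum_{i\notin s_f}\big(\mathbb E|\langle a_i,h\rangle|-|\langle a_i,h\rangle|\big)\Big\}.$$

The variable $Z$ does not depend on $x^*$, so it suffices to show that $\mathbb P(Z\ge1)\le\varepsilon$.

*Step 2: the exponential moment.* Let $t=2L$. Then $(2t\nu)^2\le L/(2q)\le1/K$, so (2.2) applies with $\theta=2t\nu$. Use Lemma 3.1 for the vectors $tg$ and $t\nu a_i$, $i\notin s_f$. A linear function on the $\ell_1$ ball is maximal at one of the $2n$ points $\pm e_j$. Hence, by independence, (2.1), (2.2) and (3.1),

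$$\begin{aligned}
\mathbb Ee^{tZ}&\le\sum_{u\in\{\pm e_1,\dots,\pm e_n\}}\ \prod_{i\in s_f}\mathbb Ee^{t\mu\sigma_i\langle a_i,u\rangle}\prod_{i\notin s_f}\mathbb E\cosh\big(2t\nu\langle a_i,u\rangle\big)\\
&\le2n\exp\big(t^2(c\mu^2s+4\nu^2q)\big)\ \le\ 2ne^{L}.
\end{aligned}$$

Markov's inequality gives $\mathbb P(Z\ge1)\le e^{-2L}\cdot2ne^L=\varepsilon$. ∎

## 4. Conclusions and future work

Exact recovery under gross corruption follows from the single event $Z<1$. The proof uses only independence of the rows and bounds on their one-dimensional marginals. The rows need not be symmetric or identically distributed, and the entries within a row may be dependent.

Lemma 3.1 holds for any compact set $H$. It would be natural to try the same argument on other penalties, such as block norms.

## Appendix A—Subgaussian variables

**Lemma A.1.** *If $X$ satisfies (2.1), then it satisfies (2.2) with $K=48c^2$.*

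**Proof.** By (2.1), $\mathbb E\cosh(X/\sqrt c)\le e$. Therefore

$$\sum_{p\ge2}\frac{\mathbb EX^{2p}}{(2p)!\,c^p}\le2,$$

and in particular $\mathbb EX^4\le48c^2=K$. Hölder's inequality gives

$$1=\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}, \tag{A.1}$$

so $\mathbb E|X|\ge K^{-1/2}$. If $\theta^2\le1/K$, then $c\theta^2\le1$, and the same series gives

$$\mathbb E\cosh(\theta X)\le1+\theta^2/2+2c^2\theta^4\le1+\theta^2\le e^{\theta^2}.\qquad∎$$

## Appendix B—Proof of Theorem 2.1

Let $\beta\in(0,1/6)$ be sufficiently small in terms of $c$. Put

$$K=48c^2,\qquad\alpha=\beta^2,\qquad r=\lceil\beta m/\ell\rceil,\qquad N(h)=\|h\|_2+\|h\|_1/\sqrt r .$$

Since $k\ell\le\alpha m$, we have $r\ge k$ and $r\ell\le2\beta m$.

*Step 1: a finite set of directions.* This step is standard; compare [15]. The unit sphere of $\mathbb R^p$ has a $\frac12$-net of at most $5^p$ points [16, Lemma 5.2]. Every unit vector has inner product at least $\frac12$ with some net point. So the doubled net is a set of vectors of norm 2 whose convex hull contains the unit ball.

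Let $W$ be such a set in $\mathbb R^m$. Let $V$ be the union of such sets over the coordinate subspaces of $\mathbb R^n$ of dimension $\min(r,n)$. Then

$$|V|\le(5en/k)^r\le e^{3r\ell}\le e^{6\beta m}.$$

Split $h\in\mathbb R^n$ into blocks $h_0,h_1,\dots$ of $r$ coordinates, in decreasing order of magnitude; the last block may be shorter. Then $\|h_j\|_2\le\|h_{j-1}\|_1/\sqrt r$ for $j\ge1$. Thus $\sum_j\|h_j\|_2\le N(h)$, and so $h\in N(h)\operatorname{conv}V$.

*Step 2: a lower bound.* Let $Z'=\max_{h\in\operatorname{conv}V}(\mathbb E\|Ah\|_1-\|Ah\|_1)$. Lemma 3.1 with $g=0$, together with (2.1), gives $\mathbb Ee^{tZ'}\le|V|e^{16ct^2m}$ for $t>0$. Taking $t=1/(64c\sqrt K)$ yields

$$\mathbb P\Big(Z'\ge\frac m{2\sqrt K}\Big)\le\exp\Big(6\beta m-\frac m{256cK}\Big)\le e^{-\beta m}$$

for small $\beta$. Outside this event, (2.2) gives $\|Ah\|_1\ge mK^{-1/2}\big(\|h\|_2-N(h)/2\big)$ for all $h$. Equivalently,

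$$\|h\|_2\le\frac{\|h\|_1}{\sqrt r}+2\sqrt K\,\frac{\|\tilde Ah\|_1}{\sqrt m}. \tag{B.1}$$

*Step 3: an upper bound.* For $u\in V$ and $w\in W$, (2.1) gives $\mathbb Ee^{\theta\langle w,Au\rangle}\le e^{16c\theta^2}$. Hence $\mathbb P(\langle w,Au\rangle\ge16\sqrt{cm})\le e^{-4m}$. There are at most $e^{3m}$ pairs $(u,w)$. So, with probability at least $1-e^{-m}$,

$$\|\tilde Ah\|_2\le16\sqrt c\,N(h)\quad\text{for all }h. \tag{B.2}$$

*Step 4: the error.* Assume (B.1) and (B.2). Put $h=\hat x-x^*$, $d=\hat f-f^*$ and $D=\|h\|_2+\|d\|_2$. Both pairs are feasible, so $\|\tilde Ah+d\|_2\le2\eta$. Optimality and the sparsity bounds give

$$\|h\|_1+\lambda\|d\|_1\le2\sqrt{\alpha m/\ell}\,\|h\|_2+2\lambda\sqrt{\alpha m}\,\|d\|_2=2\beta\lambda\sqrt m\,D.$$

It follows that $\|h\|_1/\sqrt r\le2\sqrt\beta D$ and $\|\tilde Ah\|_1/\sqrt m\le2\eta+2\beta D$. Now (B.1) and (B.2) give

$$\|h\|_2\le2\sqrt\beta D+4\sqrt K(\eta+\beta D),\qquad\|d\|_2\le2\eta+16\sqrt c\,\big(\|h\|_2+2\sqrt\beta D\big).$$

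Thus $D\le C(\eta+\sqrt\beta D)$, where $C$ depends on $c$ but not on $\beta$. Choosing $\beta$ so that also $C\sqrt\beta\le\frac12$ proves the theorem, with $C_1=2C$ and $C_2=\beta$. ∎

## Appendix C—The constant $\tilde c$

The proof in [1] takes $\tilde c$ from its Lemma A.2, without giving a value. Applied to a matrix whose rows are independent copies of $a_i$, the defining property of that constant implies

$$\mathbb P\Big(\frac1p\sum_{j=1}^p(X_j^2-1)\ge t\Big)\le2e^{-\tilde ct^2p}\qquad(p\ge1,\ 0<t<1), \tag{C.1}$$

where the $X_j$ are independent copies of any marginal $X$.

**Lemma C.1.** *If $\tilde c>0$ satisfies (C.1), then (2.2) holds with $K=1+1/(2\tilde c)$. For this $K$, the hypotheses of [1, Theorem 2.2] imply (2.2.2).*

**Proof.** Let $\Lambda(\tau)=\ln\mathbb Ee^{\tau(X^2-1)}$, which is finite near 0 because $X$ is subgaussian. Let $\Lambda^*(y)=\sup_\tau\{\tau y-\Lambda(\tau)\}$. The lower bound in Cramér's theorem [17, Theorem 2.2.3] states that, for open $U\subset\mathbb R$,

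$$\liminf_{p\to\infty}\frac1p\ln\mathbb P\Big(\frac1p\sum_{j=1}^p(X_j^2-1)\in U\Big)\ge-\inf_U\Lambda^* .$$

Take $U=(t,\infty)$, use (C.1), and let $t\uparrow y$. This gives $\Lambda^*(y)\ge\tilde cy^2$ for $0<y\le1$. The function $\Lambda^*$ is convex, nonnegative and zero at 0, so also $\Lambda^*(y)\ge\tilde cy$ for $y\ge1$. Since $\Lambda$ is convex and lower semicontinuous, Legendre duality gives

$$\Lambda(\tau)=\sup_y\{\tau y-\Lambda^*(y)\}\le\frac{\tau^2}{4\tilde c}\qquad(0\le\tau\le\tilde c).$$

Letting $\tau\to0$ shows that $\mathbb EX^4-1\le1/(2\tilde c)$. By (A.1), $\mathbb E|X|\ge K^{-1/2}$. If $\theta^2\le1/K$, then $\tau=\theta^2/2\le\tilde c$, and

$$\mathbb E\cosh(\theta X)\le\mathbb Ee^{\tau X^2}\le e^{5\tau/4}\le e^{\theta^2}.$$

This proves (2.2). Finally, $3672c\ge1836$, $\frac{128}{1836}+\frac{64}{94}<1$ and $\frac4{158}+\frac28<1$. Therefore

$$128K=128+\frac{64}{\tilde c}\le\max\Big\{3672c,\frac{94}{\tilde c}\Big\},\qquad4K=4+\frac2{\tilde c}\le\max\Big\{158,\frac8{\tilde c}\Big\}.$$

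Together with (2.2.3), $q\ge c_1kL$ and $c_I\ge\sqrt{8c}$, these give (2.2.2). ∎

## References

1. D. Su, *Compressed sensing with corrupted observations*, arXiv:1601.06009.
2. J. Wright and Y. Ma, *Dense error correction via $\ell_1$-minimization*, arXiv:0809.0199.
3. X. Li, *Compressed sensing and matrix completion with constant proportion of corruptions*, arXiv:1104.1041.
4. N. H. Nguyen and T. D. Tran, *Exact recoverability from dense corrupted observations via $L_1$ minimization*, arXiv:1102.1227.
5. R. Foygel and L. Mackey, *Corrupted sensing: novel guarantees for separating structured signals*, arXiv:1305.2524.
6. D. Gross, *Recovering low-rank matrices from few coefficients in any basis*, IEEE Trans. Inform. Theory 57 (2011).
7. J. Chen and Y. Liu, *Stable recovery of structured signals from corrupted sub-Gaussian measurements*, arXiv:1709.05827.
8. A. Belloni and V. Chernozhukov, *$\ell_1$-penalized quantile regression in high-dimensional sparse models*, arXiv:0904.2931.
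9. L. Wang, *$L_1$ penalized LAD estimator for high dimensional linear regression*, arXiv:1202.6347.
10. S. Karmalkar and E. Price, *Compressed sensing with adversarial sparse noise via L1 regression*, arXiv:1809.08055.
11. C. Gao and J. Lafferty, *Model repair: robust recovery of over-parameterized statistical models*, arXiv:2005.09912.
12. T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer and S. Tiegel, *Consistent estimation for PCA and sparse regression with oblivious outliers*, arXiv:2111.02966.
13. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
14. R. Vershynin, *Estimation in high dimensions: a geometric perspective*, arXiv:1405.5103.
15. S. Mendelson, A. Pajor and N. Tomczak-Jaegermann, *Uniform uncertainty principle for Bernoulli and subgaussian ensembles*, arXiv:math/0608665.
16. R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, arXiv:1011.3027.
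17. A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.
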